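# KL-Regularized Search with Anchor Beliefs Is Polynomial in the Length of an Imperfect-Information Game, for Fixed Regularization, Accuracy and Number of Players

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decision-time search in games with perfect recall where each player pays $\lambda$ times a KL divergence from an anchor policy, such as a model of human play. Jacob et al. (2022) introduced piKL-Hedge for matrix games and left the extensive form open. We give an extension whose number of self-play rounds depends only on $\lambda$, the accuracy $\varepsilon$ and the number of players $N$, and not on the size or length of the game. Given a simulator and a sampler of hidden histories under anchor play, and for fixed $\lambda,\varepsilon,N$, a player can compute its move with a number of calls polynomial in the game's length and branching factor. In general games the output is an $\varepsilon$-coarse correlated equilibrium of the regularized utilities. In two-player zero-sum and common-payoff games we obtain approximate Nash equilibria of the regularized minimax and team objectives. The zero-sum result rests on a structural bound: for payoffs in $[0,1]$ and $\lambda\le1$, equilibrium play is within KL divergence $12e^{4/\lambda}$ of anchor play in every game. The degrees of our polynomials are very large.

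## 1 Introduction

Regularizing search toward an imitation-learned policy yields agents that are strong and still resemble people. Jacob et al. (2022) demonstrated this in chess, Go, Diplomacy and Hanabi, but their guarantees cover only matrix games. Their Diplomacy agent looks one move ahead, and they note that their Hanabi method is unsound when both players search.

Sound search with hidden information faces two obstacles. A player's best action depends on what others would do at information sets that it considers possible, which depends on further information sets, so existing sound methods work with everything consistent with common knowledge. Length is the second obstacle. Without regularization, even perfect-information games need exponentially many queries in their depth (Saks & Wigderson, 1986; Santha, 1995).

We show that a fixed amount of KL regularization removes both obstacles, at any fixed accuracy and for any fixed number of players. Besides a simulator, we assume only the ability to sample a history consistent with an information set *under the anchor policies*. This is what the Hanabi belief model of Jacob et al. is trained to do. Beliefs under the searched policies are never required.

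In Section 3 we extend piKL-Hedge to all finite games with perfect recall. Self-play reaches an $\varepsilon$-coarse correlated equilibrium of the regularized game in $(2/\varepsilon)^{O(N/\lambda)}$ rounds, whatever the game. Since this number is a constant, a player can simulate the entire run locally, at a cost polynomial in the length and branching factor.

Section 4 treats the regularized minimax objective of two-player zero-sum games. There each player also collects the other's KL penalty, so it is not clear that the two remain anywhere near their anchors. We prove that they do, and deduce a search procedure of polynomial cost for approximate Nash equilibria, under the same assumptions. Appendix B gives the corresponding result for common-payoff games such as Hanabi, with all players searching.

To our knowledge, these are the first equilibrium guarantees for search in general imperfect-information games at a cost polynomial in game length. They classify the problem's complexity and are not practical algorithms. All guarantees concern expected utility at the start of the game.

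## 2 Preliminaries

A **game** is a finite tree with $N$ players, chance moves and perfect recall. Its depth is at most $H$, and each node has at most $b\ge2$ children. A complete play $z$ gives Player $i$ the payoff $u_i(z)\in[0,1]$. Simultaneous moves are encoded as hidden sequential moves.

Player $i$ has an **anchor policy** $\tau_i(\cdot\mid I)$ at its information sets $I$. We delete actions and chance outcomes of probability zero. Let $P_\pi$ be the law of play under a profile $\pi$, and let $P_0$ and $\mathbb E_0$ refer to the anchor profile. Throughout, $\lambda,\varepsilon\in(0,1]$, $\beta=1/\lambda$, and logarithms are natural.

The **ratio** of a policy $\pi_i$ is
$$f_i(z)=\prod_{(I,a)\text{ of Player }i\text{ on }z}\frac{\pi_i(a\mid I)}{\tau_i(a\mid I)},\qquad\text{so that}\qquad P_\pi=P_0\prod_j f_j .$$
The partial product along a history is the **running ratio**. It equals the $P_0$-conditional expectation of $f_i$ given that history. By Kuhn's theorem, a player's ratios form a compact convex set, and drawing a policy at random before the game averages ratios. Mixtures and averages of policies are meant in this sense.

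A policy is **$M$-close** if $1/M\le f_i\le M$ on all plays. Its running ratios then obey the same bounds, so $\pi_i(a\mid I)\le M^2\tau_i(a\mid I)$.

The **KL cost** of Player $i$ is
$$K_i(\pi)=\mathbb E_\pi\sum_{I\text{ visited by }i}\mathrm{KL}\big(\pi_i(\cdot\mid I)\,\|\,\tau_i(\cdot\mid I)\big)=\mathbb E_\pi\log f_i .$$

We access the game through two oracles.

- The **simulator** takes a history. It returns the player to move, the information set and the anchor or chance probabilities, or the payoffs at a leaf.
- The **belief sampler** takes an information set $I$ and random bits, and returns a history distributed as $P_0(\cdot\mid I)$.

We count oracle calls. The remaining work is polynomial in that count, in real arithmetic. The sampler is trivial in chess and Go. It is also trivial in no-press Diplomacy, where only the current orders are hidden.

Some access to beliefs is necessary. Suppose chance draws $x\in\{0,1\}^n$, and a player sees only the image of $x$ under an unknown random permutation and must guess $x_1$. The regularized optimum is at least $1-\lambda\log2$, while $q$ simulator calls give success probability $1/2+O(q2^{-n})$.

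## 3 General-Sum Games: Policy-Regularized Hedge in Extensive Form

### 3.1 Background

The piKL utility of Player $i$ is
$$\mathcal U_i(\pi)=\mathbb E_\pi u_i-\lambda K_i(\pi).$$
In a matrix game this is the utility of Jacob et al. The uniform distribution on profiles $\pi^1,\dots,\pi^T$ is an **$\varepsilon$-coarse correlated equilibrium** (CCE) if, for every player $i$ and every policy $\pi_i'$,
$$\frac1T\sum_k\mathcal U_i(\pi_i',\pi^k_{-i})\le\frac1T\sum_k\mathcal U_i(\pi^k)+\varepsilon .$$

We use a slightly more general learning problem, which also serves Section 4. In round $k$ the other players use policies whose ratios have product $g^k\le G$. The learner receives a reward function $w^k$ on plays, with $|w^k|\le W$. A policy $\pi$ with ratio $f$ earns
$$U^k(\pi)=\mathbb E_0\big[f\,g^k\,(w^k-\log f)\big].\tag{1}$$
Both $g^k$ and $w^k$ may depend on the learner's current and earlier policies. Taking $w^k=\beta u_i$ gives $U^k=\beta\,\mathcal U_i$.

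### 3.2 No-Regret Learning at a Rate Independent of the Game

> **Algorithm 1: Extensive-form piKL-Hedge (for Player $i$)**
>
> **Data:** $M\ge3$, $T\ge4$ and the bounds $G,W$.
>
> Set $Y=W+5\log M$, $R=GY$, $\eta=1/(2R\sqrt T)$ and $\mu^1=\tau_i$. For $k=1,\dots,T$:
>
> 1. **Play.** Let $\hat\mu^k$ follow $\mu^k$ until its running ratio exceeds $M^3$, and follow $\tau_i$ afterward. Play the mixture $\pi^k=(1-M^{-3})\hat\mu^k+M^{-3}\tau_i$, with ratio $f^k$.
> 2. **Score.** Call a play *flagged* if the running ratio of $\mu^k$ exceeds $M^3$ somewhere on it. Put $y^k=-Y$ on flagged plays and $y^k=w^k-\log f^k$ on the others. Put $r^k=g^ky^k$.
> 3. **Evaluate.** Let $Q^k(I,a)$ be the expectation of $r^k$ given $(I,a)$ when Player $i$ continues with $\mu^k$ and all others use their *anchors*. Obtain an estimate $\hat Q^k$.
> 4. **Update.** At each $I$, set $\nu(a)\propto\mu^k(a\mid I)e^{\eta\hat Q^k(I,a)}$. Let $\nu'$ minimize $\mathrm{KL}(p\|\nu)$ over distributions $p\le M^2\tau_i(\cdot\mid I)$. Set $\mu^{k+1}(\cdot\mid I)=(1-\frac1T)\nu'+\frac1T\tau_i(\cdot\mid I)$.

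The other players' actual policies enter only through the importance weight $g^k$. Step 1 ensures $M^{-3}\le f^k\le M^5$, which keeps these weights bounded in self-play.

**Proposition 1.** *Suppose $|\hat Q^k-Q^k|\le R/(H\sqrt T)$ everywhere, in every round. Then every $M$-close policy $\pi^*$ satisfies*
$$\frac1T\sum_{k=1}^T\big(U^k(\pi^*)-U^k(\pi^k)\big)\le\frac{4Y}{M^2}+\frac{14\,GY\log M}{\sqrt T}.$$

The right side contains neither $H$ nor the number of information sets. The usual analysis charges a second-order error to every decision on a play. Under the learner's own policy, those errors sum to the variance of one bounded martingale. We transfer this bound to the comparator's policy, paying a multiple of the very KL divergence that serves as the potential.

### 3.3 From Self-Play to Search

To compute $\mu^{k+1}(\cdot\mid I)$, sample histories at $I$, roll them out and evaluate $r^k$. Each rollout needs round-$k$ policies at no more than $H$ information sets, and we compute these recursively. All random numbers are fixed in advance in a **seed** of polynomial length. Evaluations at different information sets therefore belong to one consistent profile.

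**Theorem 1** (Regularized CCE in every game). *There is $T=(2/\varepsilon)^{O(N/\lambda)}$, depending only on $N,\lambda,\varepsilon$, with the following properties in every $N$-player game with perfect recall.*

1. *With exact values $Q^k$, $T$ rounds of self-play with Algorithm 1 produce an $\varepsilon$-CCE of the utilities $\mathcal U_i$.*
2. *With values estimated from the simulator and the belief sampler, the same holds with probability at least $1-\delta$ over the seed. Each $\pi_i^k(\cdot\mid I)$ can then be evaluated with $(bHT\log(2/\delta))^{O(T)}$ oracle calls.*

To play the equilibrium, the players share the seed and a uniformly random round $k$. A deviating player may know the seed, but not $k$, and may use unlimited computation.

## 4 Zero-Sum Games: Regularized Nash Equilibria

### 4.1 Background

Let $N=2$, $u_1=u$ and $u_2=1-u$. Write $\pi,\sigma$ for the two policies and $f,g$ for their ratios. The regularized minimax objective (Perolat et al., 2021; Sokota et al., 2023b) is
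$$J(\pi,\sigma)=\mathbb E_{\pi,\sigma}u-\lambda K_1+\lambda K_2=\mathbb E_0\big[fg\,(u-\lambda\log f+\lambda\log g)\big].$$
It is continuous, concave in $f$ and convex in $g$, so it has a saddle point. Its value $V$ lies in $[0,1]$, since either player can use its anchor. In matrix games the saddle point is the piKL equilibrium.

Theorem 1 does not apply to $J$, because the opponent's penalty is an unbounded reward. Indeed, the players can pay far more than $\beta$ nats when their payments cancel. Suppose they alternate, and the mover either quits and loses or continues, each with anchor probability $1/2$. In the stationary solution each quits with probability $1/(2p)$, where $p(2p-1)=e^\beta$. Cut this game off after many moves, paying the stationary value. For large $\beta$ the total KL cost is of order $e^{\beta/2}$.

### 4.2 Equilibrium Play Stays Near the Anchor

With hidden information, a player might believe at every step that its opponent is about to overpay. We show that the total cost is still at most exponential in $\beta$.

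**Theorem 2** (Distance from anchor play). *In every two-player zero-sum game with perfect recall, the law of play $P^*$ at a saddle point of $J$ satisfies*
$$\mathrm{KL}(P^*\|P_0)=K_1+K_2\le12\,e^{4/\lambda}.$$

The proof lets each player revert to its anchor once its cumulative cost passes a random threshold. Neither player knows the other's cost. However, when the two losses from reverting are added, the terms involving future payments are bounded by minus a square, on every play. The same inequality shows that a policy with bounded ratio is nearly optimal, so Algorithm 1 applies.

**Theorem 3** (Regularized Nash equilibrium). *There is $T=\exp(e^{O(1/\lambda)}/\varepsilon^2)$, depending only on $\lambda,\varepsilon$, with the following property in every two-player zero-sum game with perfect recall. With probability at least $1-\delta$, $T$ rounds of Algorithm 1 with suitable parameters yield an average policy $\bar\pi$ such that*
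$$J(\bar\pi,\sigma)\ge V-\varepsilon\qquad\text{for every policy }\sigma .$$
*Given the simulator and the belief sampler, $\bar\pi$ can be played with $(bHT\log(2/\delta))^{O(T)}$ oracle calls per move.*

A second run with the roles exchanged gives Player 2's policy. The pair is a $2\varepsilon$-Nash equilibrium of $J$ and needs no shared randomness.

Theorem 3 also bounds unregularized performance. Suppose some policy guarantees payoff $u_0$ at KL cost at most $K$ against all opponents. Then $V\ge u_0-\lambda K$, so $\bar\pi$ earns at least
$$u_0-\lambda K-\lambda K_2(\bar\pi,\sigma)-\varepsilon$$
against any $\sigma$. The exploitability bound of Jacob et al. depends on the least likely anchor action. This bound depends on how far the opponent actually departs from its anchor.

## 5 Related Work

### 5.1 Regularized Learning in Games

Regret bounds for counterfactual regret minimization (Zinkevich et al., 2007) and its entropic relatives (Farina et al., 2022; Bai et al., 2022) involve measures of tree size that can be exponential in $H$. Regularized methods converge in zero-sum extensive-form games (Perolat et al., 2021; Liu et al., 2023; Sokota et al., 2023a), with game-dependent constants.

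Algorithm 1 borrows several standard devices. Normalizing counterfactual values by a fixed policy's reach resembles the balanced weights of Bai et al. Running Hedge at each decision point and summing advantages follows Even-Dar et al. (2009) and Kakade & Langford (2002). The last mixing step is fixed share (Herbster & Warmuth, 1998).

Daskalakis et al. (2024) show that restricting deviations to bounded density removes the dependence on the number of actions in normal-form games. Our $M$-close policies are a sequential analogue.

### 5.2 Search and Planning

Sound subgame solving (Burch et al., 2014; Brown et al., 2020) works with common-knowledge sets in two-player zero-sum games. Zhang & Sandholm (2021) truncate the order of knowledge, and obtain safety relative to a blueprint under additional conditions. Sokota et al. (2024) simulate one mirror descent update at decision time. Kubicek et al. (2026) bound the damage done by KL-regularized test-time updates. These three works do not compute an equilibrium from an arbitrary blueprint.

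In fully observed problems, sparse sampling (Kearns et al., 2002) is independent of the number of states but exponential in the horizon. Grill et al. (2019) use entropy regularization to obtain polynomial dependence on $1/\varepsilon$ at a fixed discount factor. Simulating a bounded number of rounds by local recursion is the method of Parnas & Ron (2007).

The closest result in spirit comes from cryptography. Berman et al. (2018) show that a constant depth of recursive sampling lets one party in a coin-flipping protocol beat the honest party with any fixed probability below one. They also revert to honest play to keep densities under control. Their guarantee is against one fixed opponent, while ours covers all deviations.

## 6 Conclusion

For fixed regularization, accuracy and number of players, anchor beliefs suffice for equilibrium search at polynomial cost. This holds for coarse correlated equilibria in all games with perfect recall, and for Nash equilibria in two-player zero-sum and common-payoff games.

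We do not know the optimal degrees, and ours are probably far from them. Guarantees conditional on rarely reached information sets also remain open.

## A Proofs

### A.1 Known results

We use the Donsker–Varadhan inequality $\mathbb E_P\phi\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^\phi$. For an event $E$ and $\theta\ge0$ it gives
$$\theta P(E)\le\mathrm{KL}(P\|P')+e^\theta P'(E).\tag{2}$$
We also use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $c$ with probability at most $1/c$.

By perfect recall, a player's own policy does not affect the law of the history given its information set. Nor does it affect the law of the player's next information set, given the current one and the action.

The first lemma is a discrete form of Khasminskii's lemma (cf. Kazamaki, 1994).

**Lemma 1.** *Fix the other players' policies and a fully mixed policy $\mu$ of Player $i$. Let $v\ge0$ be a function on $i$'s information sets, and let $S$ be its sum along the play. Suppose that under $\mu$, given any visited $I$, the expected sum from $I$ onward, including $I$, is at most $x$. Then for every policy $\pi$ of Player $i$,*
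$$\mathbb E_\pi S\le2x\big(\mathrm{KL}(P_\pi\|P_\mu)+\log2\big).$$

*Proof.* We have $S^n\le n!\sum_{t_1\le\dots\le t_n}\prod_jv(I_{t_j})$. Summing out $t_n,t_{n-1},\dots$ by conditioning gives $\mathbb E_\mu S^n\le n!\,x^n$. Hence $\mathbb E_\mu e^{S/(2x)}\le2$, and Donsker–Varadhan applies. ∎

Next, fix the other players' policies and a reward $w\in[0,W]$. Both may depend on a random index hidden from Player $i$. Put $\Phi(\pi)=\mathbb E_\pi[w-\log f]$.

**Lemma 2** (Soft best response). *There is a policy $\pi^\circ\le e^W\tau_i$ such that $\Phi(\pi)=\Phi(\pi^\circ)-\mathrm{KL}(P_\pi\|P_{\pi^\circ})$ for all $\pi$. From every reachable information set, its regularized continuation value lies in $[0,W]$ and its expected remaining KL cost is at most $W$.*

*Proof.* Work backward over the reachable information sets. Let $Q(I,a)$ be the expectation of the value at the player's next information set, or of $w$ if there is none. Set $\mathrm{val}(I)=\log\sum_a\tau_i(a\mid I)e^{Q(I,a)}$ and $\pi^\circ(a\mid I)=\tau_i(a\mid I)e^{Q(I,a)-\mathrm{val}(I)}$. Use the anchor elsewhere.

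All values lie in $[0,W]$. Every distribution $p$ satisfies $\langle p,Q\rangle-\mathrm{KL}(p\|\tau_i)=\mathrm{val}(I)-\mathrm{KL}(p\|\pi^\circ)$, and telescoping gives the identity. The remaining cost at $I$ is $\mathbb E_{\pi^\circ}[w\mid I]-\mathrm{val}(I)\le W$. ∎

### A.2 Near-best responses with bounded ratio

**Lemma 3.** *In the setting of Lemma 2, let $W\ge1$ and $\zeta\in(0,1]$. Some $(2/\zeta)^{15W}$-close policy $\pi$ has $\Phi(\pi)\ge\Phi(\pi^\circ)-\zeta W$.*

*Proof.* Play $\pi^\circ$. Say that a *crossing* occurs when the log running ratio has risen by more than $2W+2$ since the previous crossing, or since the start. The rise at a crossing is at most $3W+2$.

Let $S$ be the change in log ratio from one crossing until the next crossing or the end of play, and condition on the player's history so far. Lemma 2 gives $\mathbb ES\le W$. Since the inverse running ratio is a martingale under $\pi^\circ$, we have $\mathbb ES^-\le\mathbb Ee^{-S}=1$. So $\mathbb ES^+\le W+1$, and a further crossing has probability at most $1/2$.

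Let $j=\lceil\log_2(2/\zeta)\rceil$, and switch to the anchor after the $j$th crossing. This happens with probability at most $2^{-j}$. It replaces a continuation value of at most $W$ by a nonnegative one, so it loses at most $2^{-j}W$.

Now mix in the anchor with weight $2^{-j}$. By concavity of $\Phi$ in the ratio, this loses at most another $2^{-j}W$. The resulting ratio lies between $2^{-j}$ and $e^{5Wj}\le(2/\zeta)^{15W}$. ∎

### A.3 Proof of Proposition 1

**Reduction to linear rewards.** Let $m^k$ and $f^*$ be the ratios of $\mu^k$ and $\pi^*$. Write $\mathbb E_{\pi,k}$ for play of $\pi$ against the round-$k$ opponents. The function $h=w^k-\log f^k$ lies in $[-Y,Y]$.

The policies $\hat\mu^k$ and $\mu^k$ give the same probability to each unflagged play, hence the same total probability to flagged plays. Therefore
$$U^k(\pi^k)=\mathbb E_{\pi^k,k}h\ge\mathbb E_{\hat\mu^k,k}h-2YM^{-3}\ge\mathbb E_{\mu^k,k}y^k-2YM^{-3}.$$

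When Player $i$ uses its anchor, the running ratio of $\mu^k$ is a martingale against any opponents. So the play is flagged with probability at most $M^{-3}$. Under $\pi^*$ this probability is at most $M^{-2}$, because $f^*\le M$. Since KL divergence is nonnegative,
$$U^k(\pi^*)\le\mathbb E_{\pi^*,k}h\le\mathbb E_{\pi^*,k}y^k+2YM^{-2}.$$
Together these give
$$U^k(\pi^*)-U^k(\pi^k)\le\Delta_k+\frac{4Y}{M^2},\qquad\Delta_k=\mathbb E_0\big[(f^*-m^k)r^k\big].\tag{3}$$

**One update.** From now on the other players use their anchors. Let
$$D_k=\mathrm{KL}(P_{\pi^*}\|P_{\mu^k})=\mathbb E_{\pi^*}\sum_I\mathrm{KL}\big(\pi^*(\cdot\mid I)\,\|\,\mu^k(\cdot\mid I)\big),$$
so that $D_1\le\log M$. Put $\xi=R/(H\sqrt T)$.

Fix $I$ and suppress it from the notation. Let $v=\mathrm{Var}_{\mu^k}(Q^k)$. As $|r^k|\le R$, we have $\eta|\hat Q^k-\langle\mu^k,\hat Q^k\rangle|\le2/\sqrt T\le1$. The bound $e^s\le1+s+s^2$ for $|s|\le1$ gives
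$$\begin{aligned}\mathrm{KL}(\pi^*\|\nu)&\le\mathrm{KL}(\pi^*\|\mu^k)-\eta\langle\pi^*-\mu^k,\hat Q^k\rangle+\eta^2\mathrm{Var}_{\mu^k}(\hat Q^k)\\&\le\mathrm{KL}(\pi^*\|\mu^k)-\eta\langle\pi^*-\mu^k,Q^k\rangle+2\eta^2v+2\eta\xi+2\eta^2\xi^2.\end{aligned}\tag{4}$$
Since $\pi^*\le M^2\tau_i$, the Pythagorean inequality for KL projections gives $\mathrm{KL}(\pi^*\|\nu')\le\mathrm{KL}(\pi^*\|\nu)$. By convexity,
$$\mathrm{KL}(\pi^*\|\mu^{k+1})\le(1-\tfrac1T)\,\mathrm{KL}(\pi^*\|\nu)+\tfrac1T\,\mathrm{KL}(\pi^*\|\tau_i).\tag{5}$$

**Summing along a play of $\pi^*$.** We take the expected sum of each term of (4).

- The advantages telescope, so $\mathbb E_{\pi^*}\sum_I\langle\pi^*-\mu^k,Q^k\rangle=\Delta_k$.
- Under $\mu^k$, the conditional expectation of $r^k$ given the player's history is a martingale. Its conditional variance at the player's own move at $I$ is $v(I)$. From any $I$, the expected sum of $v$ is thus at most $\mathrm{Var}(r^k\mid I)\le R^2$. Lemma 1 yields $\mathbb E_{\pi^*}\sum_Iv\le2R^2(D_k+\log2)$.
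- The terms containing $\xi$ contribute at most $2/T$, because $\eta\xi=1/(2HT)$.

As $4\eta^2R^2=1/T$, inequalities (4) and (5) give
$$D_{k+1}\le(1-\tfrac1T)\Big[(1+\tfrac1T)D_k-\eta\Delta_k+\tfrac3T\Big]+\tfrac{\log M}T.$$
Hence $(1-\frac1T)\eta\Delta_k\le D_k-D_{k+1}+(3+\log M)/T$. Summing over $k$, and using $T\ge4$ and $M\ge3$,
$$\sum_k\Delta_k\le\tfrac43\cdot2R\sqrt T\,(3+2\log M)\le14R\sqrt T\log M.$$
With (3), this proves the proposition. ∎

### A.4 Sampling and proof of Theorem 1

**Lemma 4.** *Suppose the players run Algorithm 1, and each $w^k(z)$ is computable from the payoffs and round-$k$ ratios at $z$. With probability at least $1-\delta$, sampled estimates meet the hypothesis of Proposition 1 for all players. Each $\pi_i^k(\cdot\mid I)$ can be evaluated with $(bHT\log(2/\delta))^{O(T)}$ calls.*

*Proof.* Let $n=\lceil2H^2T\log(4Tb^H/\delta)\rceil$. For each round, draw $n$ independent random strings, each sufficient for one belief sample and one rollout. Use these same strings at every pair $(I,a)$.

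From each string, sample a history from $P_0(\cdot\mid I)$ and play $a$. Continue with $\mu_i^k$ against the anchors, and evaluate $r^k$ on the complete play. Let $\hat Q^k(I,a)$ be the average.

Condition on the strings of earlier rounds. Then $\mu^k$ and $r^k$ are fixed, and for each $(I,a)$ the $n$ values are independent, lie in $[-R,R]$ and have mean $Q^k(I,a)$. By Hoeffding's inequality, the error exceeds $R/(H\sqrt T)$ with probability at most $2e^{-n/(2H^2T)}$. There are at most $2b^H$ pairs and $T$ rounds, so a union bound proves the first claim.

Let $c_k$ bound the cost of evaluating any $\mu_j^k(\cdot\mid I)$, so that $c_1=O(1)$. Each rollout and its score require at most $H$ such evaluations. Thus $c_{k+1}=O(bnH)\,c_k$. Finally, $\pi_i^k(\cdot\mid I)$ is determined by $\mu_i^k$ and $\tau_i$ at $I$ and at the player's earlier information sets. ∎

*Proof of Theorem 1.* Every player uses
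$$w^k=\beta u_i,\quad W=\beta,\quad M=(6/\varepsilon)^{15\beta},\quad G=M^{5(N-1)},\quad T=\lceil M^{10N}\rceil .$$
The bound $G$ is valid because played ratios never exceed $M^5$. Since $Y\le6\log M$, the regret bound of Proposition 1 is at most $1/M\le\varepsilon/3$.

Apply Lemma 3 with the round as the hidden index and $\zeta=\varepsilon/3$. Some $M$-close policy is within $\beta\varepsilon/3$ of the best deviation. So no deviation gains more than $\beta\varepsilon$ in $\beta\,\mathcal U_i$. Lemma 4 gives part 2. ∎

### A.5 A stopping inequality for zero-sum games

Write $F=\beta J$ and $V_\beta=\beta V$. Let $(\pi^*,\sigma^*)$ be a saddle point. Each of these policies is a best response to the other. Lemma 2, with the opponent's cost included in the (shifted) reward, therefore gives
$$F(\pi^*,\sigma)=V_\beta+\mathrm{KL}(P_{\pi^*,\sigma}\|P^*),\qquad F(\pi,\sigma^*)=V_\beta-\mathrm{KL}(P_{\pi,\sigma^*}\|P^*).\tag{6}$$

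Fix any $\pi,\sigma$. At step $t$ of a play, let $dA_t$ be the local KL divergence of $\pi$ from the anchor if Player 1 moves, and zero otherwise. Define $dB_t$ likewise from $\sigma$. Let $A_t,B_t$ be the partial sums, including step $t$, and let $A,B$ be the totals. Then $F(\pi,\sigma)=\mathbb E[\beta u-A+B]$.

For $x\ge0$, let $\pi^x$ follow $\pi$ before the first step with $A_t>x$, and follow the anchor from that step on. This is a valid policy by perfect recall, and its cumulative cost never exceeds $x$. Define $\sigma^x$ likewise.

**Lemma 5.** *For all $\pi,\sigma$ and $L>0$,*
$$\int_0^L\big[F(\pi,\sigma^x)-F(\pi^x,\sigma)\big]dx\le\beta\int_0^LP_{\pi,\sigma}\big(\max(A,B)>x\big)\,dx .$$

*Proof.* All expectations are under $P_{\pi,\sigma}$. Let $X_t=\beta u-\sum_{s\ge t}(dA_s-dB_s)$ be the payoff from step $t$ on.

After Player 1 reverts to its anchor, the remaining payoff is nonnegative. So $F(\pi,\sigma)-F(\pi^x,\sigma)$ is at most the expectation of $X_t$ at the step where $\pi^x$ reverts, counted as zero if it never does. After Player 2 reverts, the remaining payoff is at most $\beta$. So $F(\pi,\sigma^x)-F(\pi,\sigma)$ is at most the expectation of $\beta-X_t$ at the step where $\sigma^x$ reverts.

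Put $\bar A_t=\min(A_t,L)$, $\bar B_t=\min(B_t,L)$ and $Z_t=\bar A_t-\bar B_t$. The thresholds $x\in[0,L]$ for which $\pi^x$ reverts at step $t$ have measure $d\bar A_t$, and similarly for $\sigma^x$. The left side of the lemma is thus at most the expectation of
$$\sum_t\big[d\bar A_t\,X_t+d\bar B_t\,(\beta-X_t)\big]=\beta u\bar A+\beta(1-u)\bar B-\sum_sZ_s\,(dA_s-dB_s),$$
where we exchanged the order of summation.

If $dA_s>d\bar A_s$, then $\bar A_s=L$ and $Z_s\ge0$. If $dB_s>d\bar B_s$, then $Z_s\le0$. Consequently
$$\sum_sZ_s(dA_s-dB_s)\ge\sum_sZ_s(Z_s-Z_{s-1})\ge\tfrac12Z_{\mathrm{final}}^2\ge0 .$$
What remains is at most $\beta\max(\bar A,\bar B)$, whose expectation is the right side of the lemma. ∎

**Reduction to balanced binary moves.** For the analysis only, we split each decision into private binary decisions with anchor probabilities in $[1/3,2/3]$. First write the decision as a chain of binary choices. If an option has probability $p<1/3$, insert a fair binary decision. One branch selects the other option, and the second leads to the same choice with $p$ doubled. Repeat until $p\ge1/3$.

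An original policy lifts to the refined game with the same ratio. A refined policy with ratio $\tilde f$ can be played in the original game by simulating the extra decisions privately, and it then has ratio $\mathbb E_0[\tilde f\mid z]$. This projection preserves $M$-closeness. Against a lifted opponent, it preserves the payoff and the opponent's cost, and by Jensen's inequality it does not increase the player's own cost.

It follows that a saddle point lifts to a saddle point with the same value and costs. It also suffices to construct good policies in the refined game. We work there in the proofs of Theorem 2 and Proposition 2.

At a balanced binary decision, $\mathrm{KL}(p\|\tau)\le\chi^2(p\|\tau)\le\frac92(p-\tau)^2$. Pinsker's inequality then gives, for all distributions $p,p'$,
$$\mathrm{KL}(p\|\tau)\le3\,\mathrm{KL}(\tau\|p),\qquad\chi^2(p\|\tau)\le3\,\mathrm{KL}(p\|\tau),\qquad\mathrm{KL}(p\|\tau)\le5\,\mathrm{KL}(p\|p')+5\,\mathrm{KL}(p'\|\tau).\tag{7}$$
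Also $p/\tau\le3$, so each local KL cost is less than $2$.

### A.6 Proof of Theorem 2

Take $(\pi,\sigma)=(\pi^*,\sigma^*)$ and let $\Gamma=\mathbb E^*[A+B]$. Define
$$k_1(x)=\mathrm{KL}(P_{\pi^x,\sigma}\|P^*),\qquad k_2(x)=\mathrm{KL}(P_{\pi,\sigma^x}\|P^*).$$
By (6) and Lemma 5 with $L\to\infty$,
$$\int_0^\infty\big(k_1(x)+k_2(x)\big)\,dx\le\beta\,\Gamma.\tag{8}$$

Fix $x$ and write $P'=P_{\pi^x,\sigma}$. Regard $A$ as a function of the play, still computed from $\pi^*$. The event $A>x$ is decided at the moment $\pi^x$ reverts, so $P'(A>x)=P^*(A>x)$.

By the chain rule, $k_1(x)$ is the $P'$-expected sum of $\mathrm{KL}(\tau_1\|\pi^*)$ from that moment on. The first inequality in (7) gives $\mathbb E'(A-x)^+\le3k_1(x)$. Hence, for $\theta=4\beta$,
$$\theta P'(A>x+3\theta)\le k_1(x).$$
By (2),
$$\theta P'(x<A\le x+3\theta)\le k_1(x)+e^\theta P^*(x<A\le x+3\theta).$$
Add these two bounds and integrate over $x\ge0$:
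$$\theta\,\mathbb E^*A\le2\int_0^\infty k_1(x)\,dx+3\theta e^\theta .$$
The same holds for $B$ and $k_2$. With (8) we get $\theta\Gamma\le2\beta\Gamma+6\theta e^\theta$, that is, $\Gamma\le12e^{4\beta}$. ∎

### A.7 Proof of Theorem 3

Put $c=120e^{6\beta}$, $q=c/\varepsilon$ and $L=4q\log q$.

**Proposition 2.** *For every $M\ge3$ there is an $M$-close policy $\pi^\dagger$ with the following property. For every $W\ge\beta$ and every $\sigma$ whose ratio satisfies $|\beta u+\log g|\le W$,*
$$F(\pi^\dagger,\sigma)\ge V_\beta-\varepsilon-7We^{3L}/M.$$

*Proof.* **Bounding the cumulative cost.** Take $\pi=\pi^*$ and any $\sigma$. Fix $x$, and put $P'=P_{\pi^*,\sigma^x}$ and $k(x)=\mathrm{KL}(P'\|P^*)$. We claim that
$$\beta\,P_{\pi^*,\sigma}\big(\max(A,B)>x\big)\le k(x)+\min(\beta,c/x).\tag{9}$$
This is immediate for $x<40\beta$, where the minimum equals $\beta$. So let $x\ge40\beta$.

Along a play, let $B'$ and $B^*$ be the cumulative costs of $\sigma^x$ and $\sigma^*$. Let $S$ be the sum of the local divergences $\mathrm{KL}(\sigma^x\|\sigma^*)$, so that $\mathbb E'S=k(x)$.

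Plays under $\sigma$ and $\sigma^x$ coincide until $\sigma^x$ reverts, and reverting implies $B'>x-2$. The probability in (9) is therefore at most $P'(A+B'>x/2)$. By (7), $B'\le5B^*+5S$, so it is at most
$$P'(A+B^*>x/20)+P'(S>x/20).$$
By Markov's inequality, $\beta$ times the second term is at most $20\beta k(x)/x\le k(x)/2$. For the first term, use (2) with $\theta=2\beta$, then Markov's inequality under $P^*$ and Theorem 2:
$$\beta P'(A+B^*>x/20)\le\frac{k(x)}2+\frac{e^{2\beta}}2\cdot\frac{20\Gamma}x\le\frac{k(x)}2+\frac cx .$$
This proves (9).

By (6), $F(\pi^*,\sigma^x)=V_\beta+k(x)$. The terms $k(x)$ therefore cancel when we combine Lemma 5 with (9):
$$\frac1L\int_0^LF(\pi^x,\sigma)\,dx\ge V_\beta-\frac{\beta+c\log L}L\ge V_\beta-\varepsilon\qquad\text{for every }\sigma.\tag{10}$$

**Bounding the ratio.** Fix $x\le L$. Let $f_t$ and $A'_t\le L$ be the running ratio and cumulative cost of $\pi^x$. Under $\pi^x$, a move multiplies $f_t$ by $1+\chi^2$ in expectation. By (7), $f_te^{-3A'_t}$ is a supermartingale against any opponent. So $f_t$ ever exceeds $M/3$ with probability at most $3e^{3L}/M$.

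Let $\hat\pi^x$ revert to the anchor when this happens. Its ratio is at most $M$, and its expected cost is no greater than that of $\pi^x$. Its expected reward $\beta u+\log g$ is smaller by at most $6We^{3L}/M$.

Let $\pi^\dagger$ use the anchor with probability $1/M$, and otherwise use $\hat\pi^x$ with $x$ uniform on $[0,L]$. This policy is $M$-close. Concavity of $F$, together with $F(\tau_1,\sigma)\ge0$ and (10), gives
$$F(\pi^\dagger,\sigma)\ge V_\beta-\varepsilon-6We^{3L}/M-\beta/M .$$
Since $\beta\le W$, the proposition follows. ∎

**Completing the analysis.** Run Algorithm 1 for both players in the original game, with different parameters:
$$M_1=e^{4L},\qquad W_2=\beta+5\log M_1,\qquad M_2=(4W_2/\varepsilon)^{30W_2},\qquad W_1=\beta+5\log M_2 .$$
Both use $G=M_2^5$ and $T=\lceil M_2^{12}\rceil$. Let $f^k,g^k$ be the ratios of the played policies $\pi^k,\sigma^k$. Player 1 receives the reward $\beta u+\log g^k$, and Player 2 receives $-\beta u+\log f^k$. These are bounded in absolute value by $W_1$ and $W_2$. The utilities (1) are then $F$ and $-F$.

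Since $L\ge\max(10^6,1/\varepsilon,\beta)$, we have
$$M_1\le M_2,\qquad\log M_2\le L^2,\qquad W_1\le6L^2,$$
and both players have $Y\le11\log M_2$. Substitution shows that each regret bound in Proposition 1 is at most $\varepsilon$, and that $7W_1e^{3L}/M_1\le\varepsilon$.

Let $\pi^\dagger$ be the $M_1$-close policy of Proposition 2. Apply Lemma 3 to Player 2, with reward range $2W_2$ and $\zeta=\varepsilon/(2W_2)$. It shows that some $M_2$-close policy is within $\varepsilon$ of Player 2's best response in hindsight. Therefore
$$\begin{aligned}V_\beta-2\varepsilon&\le\frac1T\sum_kF(\pi^\dagger,\sigma^k)\le\frac1T\sum_kF(\pi^k,\sigma^k)+\varepsilon\\&\le\min_\sigma\frac1T\sum_kF(\pi^k,\sigma)+3\varepsilon\le\min_\sigma F(\bar\pi,\sigma)+3\varepsilon,\end{aligned}$$
where the last step is concavity.

Replace $\varepsilon$ by $\varepsilon/5$ and multiply by $\lambda\le1$ to obtain the stated guarantee. We have $\log T=O(q\log^2q)\le e^{O(\beta)}/\varepsilon^2$. To play $\bar\pi$, draw $k$ privately and follow $\pi^k$. Lemma 4 gives the success probability and the cost. ∎

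## B Common-Payoff Games: Search by All Players

Suppose all players share the payoff $u$. The team objective is $J_{\mathrm{team}}(\pi)=\mathbb E_\pi u-\lambda\sum_jK_j(\pi)$.

**Theorem 4.** *Fix $N,\lambda,\varepsilon,\delta$. Given the two oracles and a shared seed, the players can evaluate a profile $\pi$ with a number of calls per move polynomial in $b$ and $H$. With probability at least $1-\delta$, it satisfies $J_{\mathrm{team}}(\pi)\ge J_{\mathrm{team}}(\tau)$, and no player can raise $J_{\mathrm{team}}$ by more than $\varepsilon$ by deviating alone.*

*Proof.* We work with $\beta J_{\mathrm{team}}$, start from the anchors and proceed in stages.

Suppose the current policies are all $C$-close. With the others fixed, Player $i$ faces problem (1) with
$$w=\beta u-\sum_{j\ne i}\log f_j,\qquad W=\beta+N\log C,\qquad G=C^{N-1}.$$
Run Algorithm 1 with $M=(32W/\varepsilon)^{30W}$, and with $T$ large enough that the bound of Proposition 1 is at most $\varepsilon/8$. By Lemma 3 and concavity, the average policy is within $\varepsilon/4$ of a best response. It is $M^5$-close.

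For each player, estimate this candidate's gain to within $\varepsilon/8$ by sampling plays. The sampled quantities are bounded in terms of $N,\beta,C,M$. Adopt the first candidate whose estimated gain is at least $\varepsilon/2$, and stop if there is none.

On stopping, no player can gain more than $7\varepsilon/8$. Each adoption gains at least $3\varepsilon/8$, and the objective starts nonnegative and never exceeds $\beta$. So there are at most $3\beta/\varepsilon$ adoptions, and we impose this limit on the procedure.

All parameters are therefore bounded in terms of $N,\lambda,\varepsilon$, and we divide the failure probability $\delta$ among boundedly many runs and estimates. The proof of Lemma 4 applies at each stage, with the other players' policies evaluated by the procedures of earlier stages. Each stage raises the degree of the cost in $b$ and $H$ by $O(T)$. Every choice is a function of the shared seed, so all players compute the same profile. ∎
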